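# Limits of Projection-Coefficient Refinement in Intercept-Angle Guidance with Acceleration Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded intercept-angle guidance law of Azaryahu and Shaferman represents the nonlinear geometry by polynomial projection coefficients fitted along a predicted trajectory. Raising the degree and iterating the fit to convergence makes the model exact. For planar engagements with ideal missile dynamics, these refinements are shown not to recover the missile's capability. With exact coefficients and end headings within 90° of the initial line of sight, the planned trajectory obeys an implicit acceleration limit that is independent of the weights and the target maneuver. For a head-on, nonmaneuvering target, the least sufficient acceleration is found exactly, and it exceeds the physical minimum if and only if the terminal angle exceeds approximately 49.4°. The excess is a few percent in moderate examples. For S-shaped approaches to a nonreceding, constant-velocity target, it can grow without bound as the initial look angle approaches 90°. In closed loop against a stationary target, every fit of degree two or higher, including the cubic, fails to approach limiting angles between 54° and 90°, even with perfect prediction. Integrating the coefficient restores a plan for every interior terminal heading against an approaching target, provided the two extreme bang-bang intercepts exist.

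## I. Introduction

A demanding intercept angle can consume all of a missile's lateral acceleration. The angles that can be imposed then depend on how well the guidance law uses that acceleration, along trajectories far from the collision course.

Linear-quadratic intercept-angle laws were derived by Ryoo, Cho, and Tahk [2] and by Shaferman and Shima [3]. Hard command bounds were treated for miss-only guidance by Rusnak and Meir [4] and by Nahum and Shaferman [5]. Azaryahu and Shaferman [1] combined the two requirements. They also replaced the constant line-of-sight (LOS) projection coefficients by polynomials in the time-to-go, refitted at each step. Their reachability analysis holds the coefficients fixed and assumes a monotonic influence function. It leaves open what can be reached when the coefficients agree with the trajectory that they generate.

Freezing coefficients along a prediction is also used in nonlinear optimal and predictive control, for example by Çimen and Banks [6] and Cisneros et al. [7]. Hespe and Werner [8] showed that a converged iterate is feasible but generally suboptimal, and Kamaldar [9] reported such a gap for a Jacobian-free scheme. Floch et al. [10] identified when these iterations coincide with sequential quadratic programming. These results concern the cost of a fixed point and do not determine which feasible demands have none. The physical benchmark, formed by maximum-rate circular arcs, is classical and is not claimed as new; see Dubins [11] and Patsko et al. [12].

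This work shows that refining the coefficients of [1] loses feasible demands. It derives the implicit acceleration limit responsible, a sharp threshold for the loss, and a family of engagements in which the loss is unbounded. It then gives two closed-loop failures against a stationary target and an existence result for a corrected influence function. Ideal missile dynamics are assumed throughout. For a turning target, the upper bounds concern the missile's terminal heading, rather than its sum with the target's.

Section II presents the model, Sec. III derives the implicit limit, and Sec. IV obtains the reachable angles. Sections V and VI treat the closed loop and the correction. Numerical examples and conclusions follow, and two longer proofs are given in the Appendices.

## II. Model Derivation

### A. Engagement Geometry and Nonlinear Kinematics

Lengths are scaled so that the missile speed $V_M$ is unity. The missile starts at the origin, and the $x$-axis lies along the initial line of sight, $LOS_0$. With heading $\gamma$,

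$$\dot x=\cos\gamma,\quad \dot y=\sin\gamma,\quad \dot\gamma=u,\quad |u|\le\omega\triangleq u_{\max}/V_M \tag{1}$$

The flight time is $T$, the time-to-go is $\xi=T-t$, and the end headings are $\gamma_0$ and $\gamma_f$. A trajectory is called *forward* if $|\gamma|<\pi/2$ throughout.

The target starts at $(r,0)$ and follows any known continuously differentiable path with

$$\dot x_T\le0,\quad |\dot y_T|<1 \tag{2}$$

The intercept angle is $\gamma_f+\gamma_T(T)$, where $\gamma_T$ is the target's flight-path angle. For a nonmaneuvering target, prescribing it is equivalent to prescribing $\gamma_f$.

### B. Self-Consistent Trajectories

Let $\operatorname{sat}$ denote clipping at $\pm\omega$. For ideal dynamics and weights $a,b>0$, the law of [1] is

$$u=\operatorname{sat}\big(a\bar Z_1h-be\big),\quad h=\xi K_M(\xi) \tag{3}$$

$$\bar Z_1=Z_1-\int_0^T hu\,d\xi,\quad e=Z_2-\chi_c+\int_0^Tu\,d\xi \tag{4}$$

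Here $Z_1$ and $Z_2$ are the zero-effort miss and angle, $\chi_c$ is the commanded angle, and $K_M$ projects the missile acceleration normal to $LOS_0$. When the coefficients are exact along the trajectory that $u$ generates,

$$h=\xi\cos\gamma,\quad \dot h=-\cos\gamma-\xi u\sin\gamma \tag{5}$$

The model then has no prediction error: $\bar Z_1=y_T(T)-y(T)$, and the time-to-go relation of [1] reads $x(T)=x_T(T)$.

Equation (3) makes $u$ a monotonic function of $h$. An admissible trajectory is therefore called *self-consistent* if, with $h$ from Eq. (5) and for all $t,t'$ outside a null set,

$$h(t)>h(t')\ \Rightarrow\ u(t)\le u(t') \tag{6}$$

or if its mirror image $-\gamma$ has this property. This class includes all weights and their infinite limits. It also includes any other time-independent running cost $L(u)$, because a minimizer of $L(u)+(\lambda_2-\lambda_1h)u$ is monotonic in $h$.

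### C. Finite-Degree Fits

Fits are understood as continuous least squares on $[0,T]$. Gronwall's $O(\sqrt n)$ bound on the Legendre Lebesgue constant [13] and Jackson's theorem show that the degree-$n$ fit of $\cos\gamma$ has uniform error $O(\omega T/\sqrt n)$.

Consider fixed points of increasing degree, with bounded flight times and arbitrary weights. Their headings have a uniformly convergent subsequence, which, after reflection if necessary, has the orientation of Eq. (6). If $h(t)>h(t')$ in the limit, the fitted functions are eventually ordered in the same way on neighborhoods of $t$ and $t'$. The averages of $u$ over these neighborhoods are then ordered, and they converge. Shrinking the neighborhoods gives Eq. (6) at all Lebesgue points. Every such limit is thus self-consistent.

## III. Implicit Acceleration Limit

For $|\Gamma|<\pi/2$, define $\psi\in(0,\pi/2)$, $\kappa$, and $\rho$ by

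$$\cot\psi-\psi=\Gamma,\quad \kappa=(\Gamma+\psi)\cos\psi,\quad \rho(\gamma)=\max\Big\{1,\ -\frac{\kappa\sin\gamma}{\cos^2\gamma}\Big\} \tag{7}$$

The function $(\Gamma-\gamma)\cos\gamma$ has its unique maximum $\kappa$ on $(-\pi/2,\Gamma]$ at $\gamma=-\psi$. Also, $\rho>1$ exactly when $\gamma<-\psi$.

*A self-consistent trajectory with $|\gamma_0|,|\gamma_f|<\pi/2$ is forward and reverses its turn at most once. If also $\gamma_f\ge\Gamma$ and $\gamma_0\ge-\psi$, then almost everywhere*

$$u\le\frac{\omega}{\rho(\gamma)} \tag{8}$$

Thus, a missile that has turned beyond $-\psi$ cannot plan to turn back at full acceleration.

The proof uses a standard property of Lipschitz functions: they map null sets, and the set where their derivative vanishes, to null sets. Almost every level that is crossed is therefore crossed with a derivative of the corresponding strict sign, at a time where Eq. (6) applies.

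### A. A Single Turn Reversal

Suppose that $\gamma$ reaches $\pm\pi/2$. It must return, so both signs of $u$ occur at arbitrarily small positive values of $h$. This contradicts Eq. (6) and its mirror image. The trajectory is therefore forward.

Now assume Eq. (6). If $\gamma$ rose and later fell, some heading would be crossed upward at $t$ and downward at $t'>t$. Then $h(t)>h(t')$ and $u(t)>u(t')$, a contradiction. Hence, $\gamma$ is first nonincreasing and then nondecreasing. The mirror case has the opposite order.

### B. Monotonicity of the Influence Function

Suppose that the minimum heading lies below both $\gamma_0$ and $\gamma_f$. This excludes the mirror case. Let $[t_s,t_s']$ be the interval on which the minimum is attained.

Times with $u<0$ accumulate at $t_s$, and times with $u>0$ accumulate at $t_s'$. By Eq. (6), $h\le h(t_s)$ wherever $u>0$, and $h\ge h(t_s')$ wherever $u<0$. Where $u=0$, Eq. (5) gives $\dot h<0$. It follows that

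$$h\le h(t_s)\ \text{ on }[t_s,T],\qquad h\ge h(t_s')\ \text{ on }[0,t_s'] \tag{9}$$

Moreover, $h$ is nonincreasing on $[t_s,T]$. Otherwise, by Eq. (9), it would cross an interval of levels downward and later upward. There would then be times $t_s<t<t'$ with $h(t)<h(t')$ and $\dot h(t)<0<\dot h(t')$. Write

$$\dot h/\cos\gamma=\xi\,u\tan(-\gamma)-1$$

At $t'$, the three factors $\xi$, $u$, and $\tan(-\gamma)$ are positive, and their product exceeds one. Each factor is at least as large at $t$, the command by Eq. (6) and the tangent because $\gamma$ is nondecreasing. This gives $\dot h(t)>0$, a contradiction.

### C. The Bound

Equation (8) needs proof only where $\gamma<-\psi$ and $u>0$. Since $-\psi\le\gamma_0$ and $-\psi<\Gamma$, Sec. III.B applies. The heading later passes $-\psi$ with at least $(\Gamma+\psi)/\omega$ of time remaining, so $h\ge\kappa/\omega$ there. By monotonicity, the same holds at the current time. The inequality $\dot h\le0$ then gives

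$$u\le\frac{\cos^2\gamma}{h|\sin\gamma|}\le\frac{\omega\cos^2\gamma}{\kappa|\sin\gamma|}$$

which is Eq. (8).

## IV. Reachable Terminal Angles

### A. The Extreme Trajectories

Let $|\gamma_0|<\pi/2$ and $-\pi/2<m<\min(\gamma_0,\Gamma)$. Both trajectories considered here first turn from $\gamma_0$ to $m$ with $u=-\omega$, arriving at time $t_s$. The *two-arc trajectory* then turns to $\Gamma$ with $u=\omega$. The *sliding trajectory* does so with $u=\omega/\rho(\gamma)$. They coincide if $m\ge-\psi$.

On the rising part of the sliding trajectory, $h=\kappa/\omega$ while $\gamma<-\psi$, and $h$ decreases afterward. On the first arc, $h$ is log-concave in $t$ and is therefore no smaller than its lesser end value. The sliding trajectory thus satisfies Eq. (6) whenever

$$h(0)\ge h(t_s) \tag{10}$$

This holds, in particular, if $|\gamma_0|\le|m|$. Its command is a relay in $h$, the infinite-gain form of Eq. (3).

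### B. The Limiting Headings

*Let the target satisfy Eq. (2). If a sliding trajectory with $\gamma_0\ge-\psi$ intercepts it, no other self-consistent intercept has $\gamma_f\in[\Gamma,\pi/2)$. If a two-arc trajectory intercepts it, no other forward intercept has $\gamma_f\ge\Gamma$.*

The proof projects the displacement normal to the extreme direction of motion, a device also used for elastic curves by Borbély and Johnson [14]. For the second statement, set $\rho\equiv1$.

Let a competing intercept have $\gamma_f\ge\Gamma$ and minimum heading $m'$. Let $(-\mu,v_y)$ be the mean target velocity between the two intercept times, or its instantaneous velocity if they coincide. Define

$$\mathbf v(\gamma)=(\cos\gamma+\mu,\ \sin\gamma-v_y)$$

Because both trajectories intercept, they have the same value of $\int\mathbf v\,dt$. The slope $k(\gamma)$ of $\mathbf v$ is strictly increasing, since $k'$ has the sign of $1+\mu\cos\gamma-v_y\sin\gamma>0$. Therefore,

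$$w(\gamma)=(\cos\gamma+\mu)\big[k(\gamma)-k(m')\big]$$

is a linear functional of $\mathbf v$ with the sign of $\gamma-m'$.

Along the competitor, $w\ge0$. Use $1\ge-u/\omega$ before its minimum, and use $1\ge\rho u/\omega$ after it, by Eq. (8). This gives

$$\omega\int_0^T w\,dt\ \ge\ \int_{m'}^{\gamma_0}w\,d\gamma+\int_{m'}^{\gamma_f}w\rho\,d\gamma\ \ge\ \int_m^{\gamma_0}w\,d\gamma+\int_m^{\Gamma}w\rho\,d\gamma \tag{11}$$

The second step only removes headings with $w>0$ or adds headings with $w<0$. The last expression is $\omega\int w\,dt$ for the reference trajectory, so both steps are equalities.

Hence, $m'=m$ and $\gamma_f=\Gamma$, and the turn rates agree except for a possible straight segment at heading $m$. Such a segment would change $\int\mathbf v\,dt$. The trajectories therefore coincide.

A sharp threshold follows. Suppose that a two-arc trajectory intercepts, with $\gamma_0\ge-\psi$ and $|\gamma_0|\le|m|$. By uniqueness and Eqs. (8) and (10), *its terminal heading is reachable self-consistently if and only if*

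$$(\Gamma-m)\tan(-m)\le1 \tag{12}$$

The loss persists at high finite degree. Fix a heading excluded above and a bound on the flight time. By Sec. II.C, there is an $\eta>0$ such that no fixed point of sufficiently high degree has both its miss and its heading error below $\eta$, whatever the weights.

### C. The Least Acceleration for a Head-On Target

Let the target approach along $LOS_0$ at speed $\mu\ge0$, with $0\le\gamma_0<\pi/2$ and $0<\Gamma<\pi/2$. Integrating Eq. (1) along the two-arc trajectory gives $\cos m=(\cos\gamma_0+\cos\Gamma)/2$, with $m<0$, and

$$\omega^\circ r=\sin\gamma_0+2\sin|m|+\sin\Gamma+\mu(\gamma_0+2|m|+\Gamma) \tag{13}$$

If $|m|>\psi$, the sliding trajectory reverses at $-p$, where $p\in(\psi,\pi/2)$ is the unique root of

$$\kappa(\tan p-p)-\cos p=\kappa(\tan\psi-\psi)+\cos\psi-\cos\Gamma-\cos\gamma_0 \tag{14}$$

It requires

$$\omega^\star r=\sin\gamma_0+\sin p+\kappa\ln\frac{\cos\psi}{\cos p}+\sin\psi+\sin\Gamma+\mu\Big(\gamma_0+p+\frac{\kappa}{\cos p}\Big) \tag{15}$$

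A trajectory admissible for a smaller bound is also admissible for a larger one. The uniqueness in Sec. IV.B therefore shows that $\omega^\circ$ is the physical minimum for forward flight, and that self-consistent trajectories need at least $\omega^\star>\omega^\circ$.

The value $\omega^\star$ is attained whenever Eq. (10) holds, and always for $\gamma_0=0$. For $\gamma_0=0$, Eq. (12) places the onset of the loss at $\Gamma\approx49.4^\circ$.

### D. An Unbounded Acceleration Penalty

*Let the target have constant velocity $(-\mu,\sin\gamma_c)$, with $\mu\ge0$ and $0\le\gamma_c<\pi/2$, and let $\gamma_0,\gamma_f\in(\gamma_c,\pi/2)$. An intercept exists if $\omega r\ge4+2\pi\mu$, whereas every self-consistent intercept requires*

$$\omega r\ge(\gamma_f-\gamma_c)\cos\gamma_c\left[\frac{\mu}{\cos\gamma_0}+\ln\frac{\cos\gamma_c}{\cos\gamma_0}\right] \tag{16}$$

Interception requires $\int(\sin\gamma-\sin\gamma_c)\,dt=0$ and $r=\int(\cos\gamma+\mu)\,dt$. For a two-arc trajectory, the first integral is positive at $m=\gamma_c$ and negative at $m=2\gamma_c-\pi/2$. A root lies between them, and the second integral then gives $\omega^\circ r\le4+2\pi\mu$.

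Any intercept must dip below $\gamma_c$. Let a self-consistent one rise through $\gamma_c$ at time-to-go $\xi_c\ge(\gamma_f-\gamma_c)/\omega$. By Sec. III.B, $h\ge\xi_c\cos\gamma_c$ at all earlier times. Consequently,

$$T\ge\frac{\xi_c\cos\gamma_c}{\cos\gamma_0},\qquad \int_0^T\cos\gamma\,dt\ge\xi_c\cos\gamma_c\ln\frac{T}{\xi_c}$$

which proves Eq. (16).

The penalty diverges as $\gamma_0\to\pi/2$. It does not require large heading changes, since the two-arc trajectory stays within $\pi/2-\gamma_c$ of the collision heading $\gamma_c$.

A similar bound holds for any fit with $|K_M-\cos\gamma|\le\epsilon<(\cos\gamma_c-\cos\gamma_f)/2$ along a forward intercept generated by Eq. (3). A downward crossing near $\gamma_c$ has a larger fitted $h$ than a later upward crossing near $\gamma_f$, which fixes the orientation of Eq. (6). Comparing a downward crossing near $\gamma_0$ with an upward crossing near $\gamma_c$, and using $\mu T\le r$, gives

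$$\omega r\ge\mu(\gamma_f-\gamma_c)\frac{\cos\gamma_c-\epsilon}{\cos\gamma_0+\epsilon} \tag{17}$$

For $\mu>0$, this lower bound increases as the fit improves.

## V. Closed-Loop Guidance

The implemented law relinearizes at every step, so feedback might be expected to repair a deficient plan. Two counterexamples follow. Both use a stationary target and continuous updating.

### A. Polynomial Coefficients with Accurate Prediction

Let $\gamma_0=0$, and command a heading $54^\circ\le\Gamma<90^\circ$. Call a forward trajectory *$\eta$-accurate* if $\omega\le(1+\eta)\omega^\circ$, it ends within $\eta r$ of the target, and $|\gamma_f-\Gamma|\le\eta$.

*For each degree $n\ge2$, there is an $\eta>0$, independent of the weights, with the following property. The law generates no $\eta$-accurate trajectory if, at every instant, its fit and time-to-go come from a prediction that completes the flown path to an $\eta$-accurate one.*

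This includes perfect prediction of the path actually flown. It holds whether $K_M$ is measured from the LOS at the update or from the instantaneous LOS along the prediction. It also permits the rescaling used in [1] to keep the fit below unity.

To show this, first note that $s=\sin\gamma$ satisfies $ds/dx=u$. Hence,

$$s(x)\ge\max\big\{-\omega x,\ \sin\gamma_f-\omega[x(T)-x]\big\}$$

As $\eta\to0$, every uniform limit of $s$ therefore lies on or above the two-arc profile. Since $y(T)=\int s(1-s^2)^{-1/2}dx\to0$, Fatou's lemma forces equality. All $\eta$-accurate trajectories thus converge uniformly to the two-arc trajectory.

Next, consider one update with time-to-go $\tau$ and a fit $K_M>0$. Let $z_0$ and $e_0$ be the values of Eq. (4) for $u\equiv\omega$. Let $S^+$ and $S^-$ be the sets of $\xi$ on which $h$ is above and below its current value. The current command is positive, for all weights, if

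$$e_0<\omega|S^-|,\qquad z_0+\omega\int_{S^+}h\,d\xi>0 \tag{18}$$

Suppose instead that it is nonpositive. If $\bar Z_1\ge0$, then $u\le0$ on $S^-$, so $e<0$, and Eq. (3) makes the command positive. If $\bar Z_1<0$, then $u\le0$ on $S^+$, so $\bar Z_1>0$. Both cases are contradictory.

It remains to check Eq. (18) at the reversal of the two-arc trajectory. The remaining path is a circular arc of half-angle $\vartheta=(\Gamma+|m|)/2\in[45^\circ,75^\circ]$, and $e_0=0$. The two conventions give the exact coefficients $\cos[\vartheta(1-2\xi/\tau)]$ and $\cos(\vartheta\xi/\tau)$, respectively.

The $k$-th Legendre coefficient of $\exp(i\vartheta z)$ has modulus $(2k+1)|j_k(\vartheta)|\le\vartheta^k/(2k-1)!!$ [15]. Summing the tails bounds the fit errors by $\vartheta^4/100$ and $0.021$, respectively. Both are below $\cos75^\circ$. The fit is therefore positive, and $|S^-|>0$ because $h$ vanishes at $\xi=0$.

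Least squares preserves $\int\xi K_M\,d\xi$. In the second convention, this gives

$$z_0=\tau\sin\vartheta\left[\frac{\tan(\vartheta/2)}{\vartheta/2}-1\right]>0$$

In the first, it gives $z_0=0$, and

$$\frac{h|_{\xi=0.9\tau}-h|_{\xi=\tau}}{\tau}\ge0.9\cos(0.8\vartheta)-\cos\vartheta-0.019\vartheta^4$$

The right side exceeds $0.013$ at $45^\circ$. Its derivative is at least $0.28\sin\vartheta-0.076\vartheta^3>0$ up to $75^\circ$. Hence, $|S^+|>0$. Scaling the fit down only increases $z_0$, so Eq. (18) holds in every case.

These strict inequalities persist under small changes of the state, of $\tau$, and of the fitted data in $L^2$. For small $\eta$, the command is consequently positive on a fixed interval before the reversal. The two-arc heading decreases on that interval, which contradicts uniform convergence.

### B. Exact Coefficients at a Large Look Angle

*Let $0<\gamma_0<\pi/2$ with $\cos\gamma_0\le0.1$, and command $\gamma_f=\pi/2$. Let the initial range $r_0$ satisfy*

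$$\omega r_0\ge11,\quad ar_0^3\ge3000,\quad br_0\ge30 \tag{19}$$

*If every update solves Eqs. (3)–(5) and the range relation exactly, no run can be continued to the range $0.98r_0$.*

While solutions exist, the look angle increases toward $90^\circ$, where the closing speed vanishes and no solution exists. Increasing $\omega$ does not help, although $\omega r_0=4$ suffices physically by Eq. (13). The proof is given in Appendix A.

## VI. Corrected Influence Function

The cause of these losses is that $\xi K_M$ predicts the miss correctly but misstates its sensitivity to the command. At fixed $T$,

$$\delta y(T)=\int_0^TH\,\delta u\,dt,\qquad H=\int_0^\xi K_M\,d\xi'=x(T)-x(t) \tag{20}$$

Unlike $h$, the function $H$ is monotonic on every forward trajectory.

Replace $h$ by $H$ in Eqs. (3) and (4), and choose $Z_1$ so that the predicted command reproduces the predicted miss. This is the familiar Jacobian correction [8,10]. Its fixed points have the form

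$$u=\operatorname{sat}(\beta+\alpha x) \tag{21}$$

so they have only the five arc patterns of [1]. By convexity, an intercept of this form at the commanded angle minimizes the effort in its own linear model with exact terminal constraints. The new point is that such fixed points exist over the whole interval.

*Let Eq. (2) hold with $\dot x_T\le-\mu_0<0$. Suppose that a two-arc trajectory and one with the opposite turn order both intercept, with terminal headings $\Gamma^+$ and $\Gamma^-$. Then a continuous family of forward intercepts of the form of Eq. (21) connects them as $\alpha$ runs from $+\infty$ to $-\infty$.*

The family attains every heading in $(\Gamma^-,\Gamma^+)$, and every intercept angle strictly between those of the two extremes. By Sec. IV.B, no forward intercept has a heading outside $[\Gamma^-,\Gamma^+]$. The proof is given in Appendix B.

## VII. Numerical Examples

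The following values are evaluations of the formulas above; no closed-loop simulation is reported. For $\Gamma=80^\circ$, Eq. (8) allows only 42% of $u_{\max}$ at $\gamma=-45^\circ$. Table 1 shows that the resulting penalty is nevertheless modest at moderate look angles.

**Table 1. Least $u_{\max}r/V_M^2$ against a stationary target**

| $\gamma_0$ | $\Gamma$ | Physical, Eq. (13) | Self-consistent, Eq. (15) |
|---|---|---|---|
| 0° | 60° | 2.189 | 2.192 |
| 0° | 80° | 2.604 | 2.655 |
| 60° | 80° | 3.734 | 3.909 |

For a head-on target with $\mu=0.6$, $\gamma_0=88^\circ$, and $\Gamma=80^\circ$, the physical requirement is 7.49. Equation (16) demands more than 28.6, a factor above 3.8.

In the maneuvering-target engagement of [1], the two-arc intercepts reverse at $-29.9^\circ$ and $40.7^\circ$ and end at headings of $63.3^\circ$ and $-38.3^\circ$. After reflecting the second, the left side of Eq. (12) equals 0.94 and 1.19. The second extreme is therefore beyond the threshold.

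Their intercept angles are $89.0^\circ$ and $-13.4^\circ$. Section VI applies after continuing the target straight from $t=7$ s, beyond which no forward intercept is possible. Equation (21) thus reaches every angle between these values, whereas [1] reports success from about $-11.5^\circ$ to $85^\circ$. No claim is made that this entire difference is due to the mechanism studied here.

## VIII. Conclusions

For ideal missile dynamics, exact projection coefficients eliminate the prediction error of bounded intercept-angle guidance but impose a heading-dependent acceleration limit. This limit gives a sharp threshold for the loss of terminal headings, an exact acceleration requirement in head-on engagements, and a penalty that can be unbounded at large look angles. Neither the weights nor a time-independent running cost can remove it. Against a stationary target, a related closed-loop failure already occurs with the cubic fit.

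Integrating the coefficient restores the full open interval of planned headings under the assumptions of Sec. VI. The size of the closed-loop gap for the cubic fit, and the convergence of the corrected iteration, are not established here.

## Appendix A. Failure at a Large Look Angle

Let $\theta$ and $\phi$ be the current and commanded headings relative to the current LOS. Assume

$$0<\theta<\pi/2,\quad \delta=\cos\theta\le0.1,\quad \pi/2\le\phi\le2,\quad r\ge0.98r_0$$

We first show that the current command exceeds $-1/(2r)$.

Since $T\ge r$, scaling to $T=1$ gives $\omega\ge10$, $a\ge2800$, and $b\ge29$. The plan satisfies

$$u=\operatorname{sat}f,\quad f=\beta-Ah,\quad A=ay(1),\quad \beta=b[\phi-\gamma(1)]$$

Suppose that $u(0)\le-1/2$.

**Signs.** At a zero of $f$, Eq. (5) gives $\dot f=\beta/\xi$. If $\beta<0$, then $f$ stays negative. If $\beta=0$, the same holds for $t<1$, because $\gamma=\pm\pi/2$ are then equilibria. Either case gives $\gamma(1)<\theta<\phi$ and hence $\beta>0$, a contradiction.

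Thus, $\beta>0$, $A>0$, and $c=\beta/A<\delta$. The heading first falls, with $h>c$, and then rises, with $h<c$. It remains in $(-\pi/2,2)$.

**Gain.** In all cases, $A\ge100$:

- If $\gamma\ge0.05$ throughout, then $A\ge2800\sin0.05>100$.
- If $\gamma(1)\le1.1$, then $\beta>13$ and $A=\beta/c>100$.
- Otherwise, the heading rises from $0.05$ to $1.1$ at a rate of at most $\beta$, within a time $c/\cos0.05$. Then $\beta c>1$ and $A>1/c^2>100$.

**Initial turn.** Let $z=h-\delta$. Whenever $z\ge0$, we have $-u\ge\min(10,\ 1/2+100z)$. While $0\le z\le0.095$ and $t\le0.05$, we also have $\cos\gamma<0.21$ and $\xi\sin\gamma>0.92$. Equation (5) then gives

$$\dot z\ge0.25+92z$$

Hence, $h$ rises through $h_*=\delta+0.095\le0.195$ at some $t_1<0.05$.

Until $h$ returns to $h_*$ at $t_2$, we have $u\le-10$ and $|\gamma|<\pi/2$. Therefore, $\xi_2=1-t_2>0.635$. Also, $\gamma(t_2)<0$, since otherwise Eq. (5) would give $\dot h(t_2)>0$.

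**Displacement.** After $t_2$, $h$ decreases during the rest of the fall and stays below $c$ during the rise. For $h_*<\xi<\xi_2$, the heading is therefore negative, with $\cos\gamma\le h_*/\xi$. It can become positive again only for $\xi<c$.

The interval $[t_1,t_2]$ contributes at most $1/10$ to $y(1)$. Consequently,

$$y(1)\le0.05+0.1+c-\int_{h_*}^{\xi_2}\sqrt{1-h_*^2/\xi^2}\,d\xi\le0.25-\Big(\xi_2-\frac{\pi h_*}{2}\Big)<0$$

This contradicts $A>0$ and proves the command bound.

**Closed loop.** In unscaled time,

$$\dot\theta=u+\frac{\sin\theta}{r}>\frac{0.49}{r},\quad \dot r=-\cos\theta,\quad \dot\phi=\frac{\sin\theta}{r}$$

Until $\theta=\pi/2$, integration gives $\ln(r_0/r)\le(1-\sin\gamma_0)/0.49<0.011$ and $\phi<\pi/2+0.21$. The standing assumptions therefore persist.

Finally, no plan exists for $\theta\in[\pi/2,3\pi/2]$. The relation $\int\cos\gamma\,dt=r>0$ requires the heading to leave this interval, and $u=\operatorname{sat}\beta$ at both of its ends. Leaving downward requires $\beta<0$ and is irreversible, so $\gamma(T)<\phi$ and $\beta>0$. Leaving upward gives the opposite contradiction.

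## Appendix B. Existence of the Corrected Trajectories

### A. Ordering of the Miss

Describe a trajectory by $s(x)=\sin\gamma$ on $[0,r]$, with $|s|\le\bar s<1$. Then

$$t(x)=\int_0^x\frac{dx'}{\sqrt{1-s^2}},\qquad y(x)=\int_0^x\frac{s\,dx'}{\sqrt{1-s^2}}$$

There is a unique crossing point $X=x_T(t(X))$, reached at $T=t(X)\le r/\mu_0$. Both $X$ and the miss $D=y(X)-y_T(T)$ depend continuously on $s$.

If $s_1\le s_2$, then $D_1<D_2$ unless the trajectories coincide up to crossing. To show this, let $X=\min(X_1,X_2)=X_i$, and let $j$ be the other index. Differentiating the two integrands with respect to $s$ gives

$$|t_2(X)-t_1(X)|\le\bar s\,\Delta,\qquad \Delta=y_2(X)-y_1(X)$$

Since $x_T$ decreases, $t_j(X)\le T_j\le T_i$. Both lateral speeds are at most one, so $D_j$ differs from $y_j(X)-y_T(T_i)$ by at most $T_i-t_j(X)$. Therefore, $D_2-D_1\ge(1-\bar s)\Delta$, which proves the claim.

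### B. The Connecting Family

Choose $\bar s$ above all values of $|s|$ on the two extremes. Clip the profile

$$\tilde s(x)=\sin\gamma_0+\int_0^x\operatorname{sat}(\beta+\alpha x')\,dx'$$

at $\pm\bar s$. The resulting trajectory is admissible, and its miss is nondecreasing in $\beta$. Comparison with the extremes shows that $u\equiv\omega$ has $D>0$ and $u\equiv-\omega$ has $D<0$. A root $\beta$ therefore exists for each $\alpha$.

By Sec. IV.B, the terminal heading at a root lies in $[\Gamma^-,\Gamma^+]$, so clipping is inactive at $X$. Two distinct roots would have the same trajectory and the same $\tilde s(X)$. Their ordered commands would then agree on $[0,X]$, forcing $u\equiv\pm\omega$, which is excluded. The root $\beta(\alpha)$ is thus unique. It is also locally bounded, and hence continuous.

As $\alpha\to+\infty$, every limiting profile is a clipped bang-bang profile that falls and then rises, with $D=0$. Such profiles are ordered by their switching point, so the limit is the first extreme. The limit as $\alpha\to-\infty$ is likewise the second. Clipping is therefore inactive up to crossing for $|\alpha|\ge Q$, for some $Q$. These roots are unchanged when $\bar s$ is increased.

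For $|\alpha|\le Q$, active clipping before $X$ would imply an interior extremum $x_0$ of $\tilde s$, with $|\tilde s(x_0)|\ge\bar s$ and $x_0\ge(\bar s-|\sin\gamma_0|)/\omega$. Since $|\tilde s''|\le Q$ almost everywhere,

$$T\ge\int_0^{x_0}\frac{dx}{\sqrt{2(1-\bar s)+Qx^2}}$$

The right side diverges as $\bar s\to1$, whereas $T\le r/\mu_0$. For $\bar s$ sufficiently close to one, clipping is thus inactive for every $\alpha$, and the entire family satisfies Eq. (21).
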